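# Under Non-uniform ETH, Polylogarithmic Treewidth Is the Border of Quasi-Polynomial Frequent Connected Subgraph Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth and Ramon showed that frequent connected subgraphs can be listed in incremental polynomial time from graphs of bounded treewidth, and posed the challenge of finding the border between tractable and intractable graph classes. We locate this border at the quasi-polynomial scale. Assume that 3SAT needs circuits of exponential size for all large input sizes, a non-uniform version of the Exponential Time Hypothesis (ETH). Then mining is possible in output quasi-polynomial time *if and only if* the transaction class has *polylogarithmic treewidth*. This holds for every class if labels are arbitrary, and for every subgraph-closed class if there are no labels. If the class also excludes a minor, the exponential dependence on treewidth is optimal up to a polylogarithmic factor in the exponent. For subgraph-closed classes definable in monadic second-order logic, *bounded* treewidth is the exact border of output *polynomial* time, unless NP ⊆ P/poly. All these lower bounds come from one unconditional construction, which encodes 3SAT as a longest path problem inside any graph with a large enough grid minor.

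## 1 Introduction

In the *frequent connected subgraph mining (FCSM) problem* we are given a database of transaction graphs and a threshold $t$. The task is to list the connected graphs that occur as subgraphs of at least $t$ transactions. A reduction from Hamiltonian path rules out an output polynomial algorithm for general graphs, unless P = NP [10]. Horváth and Ramon [11] proved that the problem is tractable for bounded treewidth, although subgraph isomorphism remains NP-complete there. Thus the hardness of pattern matching does not determine the hardness of mining. They singled out the border between tractable and intractable transaction classes as an important question.

In this paper we answer this question up to quasi-polynomial factors. We consider any graph class with arbitrary labels, or any subgraph-closed class without labels. Our results are as follows.

1. Under non-uniform ETH, in the form stated in Section 2, FCSM is solvable in output quasi-polynomial time if and only if the class has polylogarithmic treewidth (Theorem 4). On subgraph-closed classes, the same condition characterises quasi-polynomial solvability of the longest path problem (Corollary 1).
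2. Suppose the class also excludes a minor. Under the same hypothesis, every large member with $n$ vertices and treewidth $k$ above a constant times $\log^9 n$ yields instances with at most $n$ frequent patterns that take time $2^{\Omega(k/\log^8 n)}$ (Theorem 3 with Fact 1). So the exponent $O(k\log n)$ of the approach in [11] is nearly optimal on each such class.
3. For subgraph-closed classes definable in monadic second-order logic, the theorem of [11] has an exact converse: output polynomial mining requires bounded treewidth, unless NP ⊆ P/poly (Theorem 5).

We do not characterise output *polynomial* time for arbitrary classes. Unless FPT = W[1], no threshold on the growth of treewidth does so in the labeled setting (Proposition 1).

The upper bound in the first result is the idea of [11], analysed for growing treewidth. The new part is the lower bound. Earlier intractability criteria for FCSM rest on the Hamiltonian path problem (see the survey [19]), which does not help here. A class of large treewidth may offer only grids whose edges are long paths, and Hamiltonicity is easy on their subgraphs.

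The closest earlier results concern model checking for monadic second-order logic. Makowsky and Mariño [16] treated classes closed under topological minors. Kreutzer and Tazari [15] proved hardness on subgraph-closed classes of super-polylogarithmic treewidth, under density and constructibility conditions. Ganian et al. [7] removed constructibility in a labeled variant by using non-uniform ETH. Results in the same spirit are known for constraint satisfaction [17] and weighted counting of matchings [1]. In all these problems a formula, a constraint or a weight can be chosen to make the subdivision of an edge irrelevant.

A subgraph pattern, in contrast, depends on the length of every path, and the class dictates these lengths. We overcome this in three steps. First, we encode satisfiability so that all choices are made on disjoint cycles, joined by wires that every solution uses. Second, we cancel the length difference between the two choices on a cycle *exactly*, by tying it to $O(\log n)$ other cycles found by a subset-sum argument. Third, we lengthen the wires until no longest path can omit one.

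The paper is organised as follows. Section 2 fixes the notation, and Section 3 gives the upper bound. Section 4 contains the construction. In Section 5 we derive the classification, and Section 6 closes with an open problem.

## 2 Preliminaries

**Graphs.** Graphs are finite, undirected and, except for the ring systems of Section 4, simple. A *labeled* graph carries a natural number on each vertex and edge. We write $H\le G$ if $H$ is isomorphic to a subgraph of $G$, respecting any labels. A class is *downward closed* if it contains all subgraphs of its members. The *length* of a path or cycle is its number of edges. Logarithms are binary.

**Treewidth and Grids.** We use tree-decompositions and the treewidth $\mathrm{tw}(G)$ as in [11]. For a node $z$ of a rooted decomposition, $X_z$ is its bag and $G_{[z]}$ is the subgraph induced by the bags at and below $z$. A class has *polylogarithmic treewidth* if, for some constant $c$, its $n$-vertex members have treewidth $O(\log^c n)$.

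**Fact 1.** *A graph of treewidth $k$ has an $r\times r$ grid minor with $r=\Omega(k^{1/10})$ [3]. In a class excluding a fixed minor one can take $r=\Omega(k)$ [5].*

Any polynomial bound suffices for our classification. Better ones, such as that in [9], only improve an exponent in Theorem 4.

**The Complexity Assumption.** By *non-uniform ETH* we mean the following strengthening of the hypothesis of [12]:

> There is a $\delta>0$ such that, for all sufficiently large $m$, every circuit deciding the satisfiability of 3-CNF formulas with at most $m$ clauses has at least $2^{\delta m}$ gates.

We use circuits because the members of a class need not be constructible. We require hardness for all large $m$ because members of large treewidth may occur only at sporadic sizes.

## 3 Mining Frequent Connected Subgraphs

Let $\mathcal G$ be a class of unlabeled graphs.

**The FCSM Problem over $\mathcal G$:** *Given a multiset $DB$ of transaction graphs and an integer $t>0$, list, up to isomorphism, all connected graphs $H$ such that $H\le G$ for at least $t$ members $G$ of $DB$.*

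We study two settings.

- In the *labeled setting*, $\mathcal G$ is arbitrary, and the transactions are members of $\mathcal G$ with arbitrary labels.
- In the *unlabeled setting*, $\mathcal G$ is downward closed, and the transactions are members of $\mathcal G$.

Let $s$ be the input size and $N$ the number of frequent patterns. A function is *quasi-polynomial* in $x$ if it is at most $2^{(\log x)^{O(1)}}$. An algorithm runs in *output (quasi-)polynomial time* if its total time is (quasi-)polynomial in $s+N$. It runs in *incremental (quasi-)polynomial time* if, after $i\ge0$ outputs, the time until the next output or termination is (quasi-)polynomial in $s+i$.

The theorem of [11] is stated for constant treewidth. We need the dependence on the treewidth, so we give a short version of the argument.

Let $H$ be a connected labeled graph, and let $\nu(H)$ be the number of its connected subgraphs up to isomorphism. For $S\subseteq V(H)$, call two components $B,B'$ of $H-S$ *equivalent* if some isomorphism from $H[S\cup B]$ to $H[S\cup B']$ fixes $S$ pointwise. The *profile* of a union of components records how many it takes from each equivalence class. For $S=\emptyset$ there are two profiles.

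**Lemma 1.** *If $1\le |S|\le k+1$, there are at most $2^k|V(H)|^{k+1}\nu(H)$ profiles.*

*Proof.* Some set of at most $k$ components induces, together with $S$, a connected graph. To find it, add components one at a time, each joining two of the current parts. Fix this set. Adding further components preserves connectivity.

Suppose class $j$ has $m_j$ components, of which $d_j$ are fixed. The unions containing the fixed components have $\prod_j(m_j-d_j+1)\ge2^{-k}\prod_j(m_j+1)$ different profiles. These give connected subgraphs of $H$, no two of which are isomorphic by a map fixing $S$ pointwise. Each isomorphism type admits at most $|V(H)|^{k+1}$ placements of $S$. ∎

**Lemma 2.** *Let $H$ and $G$ be labeled graphs of size at most $s$, with $H$ connected and $\mathrm{tw}(G)\le k$, where $k\ge 1$. Then $H\le G$ can be decided in time $\nu(H)^{O(1)}s^{O(k)}2^{(\log s)^{O(1)}}$.*

*Proof.* Compute a tree-decomposition of width at most $2k+1$ in time $2^{O(k)}s$ [14]. Bring it into the usual form with introduce, forget and join nodes, and with empty bags at the root and the leaves.

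Consider a node $z$, a set $S\subseteq V(H)$, an injection $\psi:S\to X_z$, and a union $A$ of components of $H-S$. Let $T_z(S,\psi,A)$ say that $\psi$ extends to a subgraph isomorphism from $H[S\cup A]$ to $G_{[z]}$ that maps $A$ outside $X_z$. It depends on $A$ only through its profile. Writing $z'$ for the child of $z$, we have the following rules.

- At a leaf, the entry is true iff $S=A=\emptyset$.
- Let $z$ introduce $v$. If $v\notin\psi(S)$, the entry is $T_{z'}(S,\psi,A)$. If $v=\psi(u)$, it is true iff $\psi$ embeds $H[S]$, $u$ has no neighbour in $A$, and $T_{z'}(S-u,\psi|_{S-u},A)$ holds.
- Let $z$ forget $v$. The entry is true iff $T_{z'}(S,\psi,A)$ holds, or $T_{z'}(S+u,\psi[u\mapsto v],A-u)$ holds for some $u\in A$.
- At a join, the entry is true iff the components in $A$ can be split between the children so that both resulting entries are true. It suffices to try one split per profile.

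We have $H\le G$ iff $T_z(\emptyset,\emptyset,V(H))$ holds at the root. The equivalence classes are found by $s^{O(k)}$ isomorphism tests, each taking quasi-polynomial time [2]. Lemma 1 gives the bound. ∎

**Theorem 1.** *For labeled transactions of treewidth at most $k$, where $k\ge1$ need not be constant, FCSM can be solved with delay $(i+1)^{O(1)}s^{O(k)}2^{(\log s)^{O(1)}}$ after $i$ outputs.*

*Proof.* Use levelwise search, starting from single vertices. Generate candidates by adding one edge, possibly with a new endpoint, to a frequent pattern. Discard a candidate $H$ if it is isomorphic to a printed pattern, or if one of its connected subgraphs with one edge fewer has not been printed.

Otherwise all proper connected subgraphs of $H$ have been printed, so $\nu(H)\le i+1$. Count the support of $H$ by Lemma 2. At most $(i+1)s^{O(1)}$ candidates are examined before the next output or termination. ∎

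## 4 Long Paths in Graphs of Large Treewidth

This section proves the following statement, which uses no complexity assumption.

**Theorem 2.** *There are a constant $c_0$ and a polynomial time algorithm with the following property. The input is a 3-CNF formula $\varphi$ with $m\ge1$ clauses, a graph $G$ with $n\ge2$ vertices, and a minor model of the $r\times r$ grid in $G$, where $r\ge c_0\,m\log^8n$. The output is a pair of subgraphs $F,P$ of $G$ such that $P$ is a path and*
$$P\le F\iff \varphi\text{ is satisfiable.}$$
*If $\varphi$ is satisfiable, then $F$ even has an induced copy of $P$.*

Section 4.1 encodes $\varphi$ without regard to lengths. Section 4.2 shows how to place an encoding in $G$, and Section 4.3 balances its lengths. Section 4.4 analyses the long paths.

### 4.1 Ring Systems

A *ring system* is a cubic multigraph whose edges are partitioned into a perfect matching and a family of disjoint even cycles. The matching edges are *wires*, the cycles are *rings*, and the ring edges are *arcs*. A *state* chooses one of the two perfect matchings of every ring. The chosen arcs and all wires form disjoint cycles covering all vertices. If there is only one cycle, we call the state, and also that cycle, a *tour*. Two-state gadgets joined by forced paths are also the basis of the hardness framework of Demaine and Rudoy [6].

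We use two operations. They are the exclusive-or gadget of Garey, Johnson and Tarjan [8] and their device for letting it cross an edge.

**Coupling.** Let $a=uu'$ and $b=vv'$ be arcs of different rings. Subdivide them into $ua_1a_2a_3a_4u'$ and $vb_1b_2b_3b_4v'$, and add the four wires $a_ib_i$. Old and new states correspond naturally: choosing $a$ now means choosing $ua_1$, $a_2a_3$ and $a_4u'$.

A state *respects* the coupling if it chooses exactly one of $a,b$. If it chooses only $a$, then $a$ is replaced by the path $ua_1b_1b_2a_2a_3b_3b_4a_4u'$, and symmetrically for $b$. So the number of cycles is unchanged. If both arcs are chosen, the cycle $a_2a_3b_3b_2$ arises. If neither is chosen, the cycle $a_1a_2b_2b_1$ arises. Hence every tour respects the coupling.

**Inserting a Diamond.** Replace a wire $uv$ by wires $ux$, $yv$ and a ring of two parallel arcs $xy$. Neither choice in this ring, called a *diamond*, changes the number of cycles.

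Now let the system be drawn in the plane so that each ring bounds a face. Let $\gamma$ be a simple curve from an arc $a$ to another arc $b$ that otherwise avoids the rings and their interiors and crosses wires $q$ times. If $a$ and $b$ lie on the same ring, assume $q\ge1$. To *link $a$ and $b$ along $\gamma$*, insert a diamond at each crossing. Let $d_i,d_i'$ be the arcs of the $i$-th diamond, in the order met by $\gamma$. Then couple
$$(a,d_1),\ (d_1',d_2),\ \dots,\ (d_q',b),$$
drawing the new wires along $\gamma$. For $q=0$, couple $a$ and $b$ directly. The result is again plane, and each new ring has ten vertices.

**Lemma 3.** *The tours after linking correspond bijectively to the tours before linking that choose exactly one of $a$ and $b$.*

*Proof.* A state chooses exactly one of $d_i,d_i'$. So the first $q$ couplings are respected iff each $d_i'$ is chosen exactly when $a$ is. This determines the diamonds. The last coupling then says that exactly one of $a,b$ is chosen. If all couplings are respected, the number of cycles is unchanged. ∎

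A *diagram* consists of disjoint axis-parallel rectangles, called *boxes*, and disjoint simple curves made of horizontal and vertical segments. Curves meet boxes only at their ends. Each end is either a point on a box, called a *leg*, or an infinite upward *ray*. The *size* of a diagram is its number of boxes and segments. We draw rings as boundaries of boxes and wires as curves.

**Lemma 4.** *From $\varphi$ one can compute in polynomial time a ring system $\mathcal R$, a tour $\tau_0$ and an arc $a^*$ such that*

- *(i) every ring has between 4 and 12 vertices,*
- *(ii) $\mathcal R$ is drawn as a diagram on an $O(m)\times O(m)$ grid, with all legs on the top sides of the boxes, and*
- *(iii) $\varphi$ is satisfiable iff some tour does not choose $a^*$.*

*Proof.* We use the standard reduction to exact cover. The universe $U$ consists of the variables, the clauses and the literal occurrences of $\varphi$. For each variable and truth value, take the set containing that variable and all occurrences made false by that value. For each occurrence $o$ in a clause $c$, take $\{c,o\}$ and $\{o\}$. This family has an exact cover iff $\varphi$ is satisfiable. Add $U$ itself as a further set, which creates exactly one further exact cover. The sets have total size $O(m)$.

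Draw a long flat closed curve, the *root*. Above it draw, side by side, one flat closed curve for each element of $U$, its *loop*. For each set $Y$ and each $u\in Y$, insert a *switch*: a box whose top side is a piece of the loop of $u$ and whose bottom side is a piece of the root. Each switch is a ring on its four corners. The remaining pieces of the closed curves are the wires. A switch is *on* if its vertical sides are chosen.

A loop with no switch on forms a separate cycle. If a loop has several switches on, a separate cycle forms between two consecutive ones. If every loop has exactly one switch on, all loops are spliced into the root, and we have a tour.

For each set $Y$, order its switches, and link the right side of each to the top side of the next. By Lemma 3, this forces the switches of $Y$ to be all on or all off. Tours now correspond to exact covers. Let $\tau_0$ correspond to $\{U\}$, and let $a^*$ be the left side of a switch of $U$. This gives (iii). A switch takes part in at most two links, which gives (i).

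For (ii), let each linking curve rise in a column of its own, run along a row of its own above the loops, and descend in another column of its own. This uses $O(m)$ rows and columns. Perform the links one after another, so that a later curve crosses an earlier link in its four parallel wires. Each crossing becomes a picture of constant size. Refining the grid by a constant factor makes room for these pictures. It also makes room to shrink each box and lead its curves around to its top side. ∎

### 4.2 Placing Diagrams in the Graph

Let $\Gamma$ be the grid of side $\lfloor r/2\rfloor$. Split each vertex $v$ of $\Gamma$ into two adjacent vertices: $v^-$ takes the edges going up and left, and $v^+$ takes the others. This *split grid* is a minor of the $r\times r$ grid. Indeed, in a $2\times2$ block we may use the top left vertex for $v^-$ and the other three for $v^+$. The split grid has maximum degree three, so $G$ contains a subdivision of it. We compute one from the minor model and fix it.

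Let $J$ be a subgraph of $\Gamma$ of maximum degree at most three, without isolated vertices. Its *lift* is the subgraph of $G$ formed by the paths representing the edges of $J$, together with the path representing $v^-v^+$ whenever $J$ uses edges at both $v^-$ and $v^+$. The lift is a subdivision of $J$. Lifting preserves inclusion and disjointness.

A *site* is the boundary of a rectangle in $\Gamma$ with 20 *ports* in the interior of its top side, numbered from left to right. The lift of a site $x$ is a cycle, whose length we call the length of $x$. A curve leaving a port $p$ upwards lifts to a path attached to this cycle at $p^-$. The 20 attachment vertices cut the cycle into 20 paths. Let $\ell(x)\in\mathbb N^{20}$ list their lengths, with entry $j$ belonging to the path from port $j$ to port $j+1$ (modulo 20). This vector does not depend on anything else that we draw.

A *$(K,\sigma)$-square* is a square of side $(22K+1)\sigma$ in $\Gamma$ with $K$ designated sites. In coordinates relative to its lower left corner, site $j$ bounds
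$$[(22j-21)\sigma,\ 22j\sigma]\times[(2j-1)\sigma,\ 2j\sigma],$$
and its ports lie at multiples of $\sigma$. The next lemma is a rectilinear analogue of the embedding of planar graphs at prescribed points [18].

**Lemma 5.** *Let a diagram of size at most $X$ be given, with at most 20 legs per box. Assign its boxes to distinct sites of a $(K,\sigma)$-square. Assign the legs of each box to distinct ports of its site, preserving their clockwise cyclic order. If $\sigma$ is at least a suitable constant times $X^3$, then the diagram can be redrawn on the grid lines of the square, in polynomial time, so that it realises these assignments. The curves join the same ends as before, and the rays leave through the top of the square in their original order.*

*Proof.* Replace each box by a tiny box inside it, so that the new boxes have disjoint $x$-ranges. Inside the old box, extend the curves to the top side of the new one, so that they arrive in the order of their ports. This is possible because the cyclic orders agree. The size is still $O(X)$.

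Take a vertical strip slightly wider than one box, meeting no other box and having no vertical segment on its boundary. We may shift the contents of the strip vertically by any amount. The horizontal segments cut by a boundary line are reconnected by nested vertical segments close to that line. No crossings arise, since all cut ends move by the same amount. This adds $O(X)$ segments and does not change the number of segments cut by the boundaries of the other strips. By one such shift per box, we make the $y$-ranges of the boxes disjoint and ordered like those of their sites. The size is now $O(X^2)$.

Do the same with horizontal strips. This makes the $x$-ranges disjoint and correctly ordered, without changing the $y$-ranges. The size is now $O(X^3)$. Neither step changes the order of the rays.

Finally, applying strictly increasing maps to the two coordinates preserves a diagram. Only $O(X^3)$ coordinate values occur, and prescribed positions are at least $\sigma$ apart. So we can choose the maps to send all these values to integers within the square, with all box sides and legs at their prescribed positions. ∎

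Sites to which no box is assigned are not part of the drawing, and curves may cross them.

### 4.3 Balancing the Lengths

A *sign vector* is an element $f\in\{-1,1\}^{20}$. Its *changes* are the ports $j$ with $f_{j-1}\ne f_j$, where indices are taken modulo 20. Suppose a ring is placed on a site $x$ with its vertices at the changes of $f$. Then the inner product $f\cdot\ell(x)$ is the difference between the lengths, in $G$, of its two perfect matchings.

We cancel this difference using the classical pigeonhole bound for sets with distinct subset sums. Put $K_0=\lceil 900\log(n+1)\rceil$.

**Lemma 6.** *Given $K_0$ disjoint sites and a sign vector $f$, one can find in polynomial time distinct sites $x_0,x_1,\dots,x_q$ among them, with $q$ odd, and sign vectors $f^1,\dots,f^q$ with ten changes each, such that*
$$f\cdot\ell(x_0)+\sum_{i=1}^q f^i\cdot\ell(x_i)=0. \tag{1}$$

*Proof.* For each $j$, take a sign vector with ten changes that include $j$ but not $j+1$. Negating its $j$-th entry moves one change from $j$ to $j+1$. Also, negating a whole sign vector preserves its changes. Hence $\pm2$ times the $j$-th unit vector is a sum of two sign vectors with ten changes. Starting from any sign vector with ten changes and correcting at most 20 entries, we obtain
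$$f=g^1+\dots+g^h,$$
where $h\le41$ is odd and each $g^j$ is a sign vector with ten changes.

Put $v(x)=(1,\ell(x))\in\mathbb Z^{21}$. Call a set of sites *free* if its subsets have pairwise distinct sums of $v$. The lifts of the sites are disjoint cycles of $G$, so every coordinate of such a sum lies between $0$ and $n$. A free set therefore has at most $(n+1)^{21}$ subsets and at most $21\log(n+1)$ elements.

Start with empty sets $B_1,\dots,B_h$. Scan the sites, adding each to one set that stays free, if there is one. Each test takes polynomial time. Together the sets can hold at most $861\log(n+1)<K_0$ sites, so we reach a site $x_0$ that fits into none. For each $j$, two distinct subsets of $B_j\cup\{x_0\}$ then have equal sums. Since $B_j$ is free, exactly one of them contains $x_0$. Thus
$$v(x_0)=\sum_{y\in B_j}\varepsilon_y\,v(y),\qquad \varepsilon_y\in\{-1,0,1\}.$$
By the first coordinate, an odd number of these coefficients are nonzero. Moreover,
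$$f\cdot\ell(x_0)=\sum_{j=1}^h\sum_{y\in B_j}\varepsilon_y\,g^j\cdot\ell(y).$$
Let $x_1,\dots,x_q$ be all sites $y$ with $\varepsilon_y\neq0$, and give $y\in B_j$ the sign vector $-\varepsilon_yg^j$. Then (1) holds. Finally, $q$ is odd, being a sum of $h$ odd numbers. ∎

We now realise the system $\mathcal R$ of Lemma 4 inside $G$.

**Lemma 7.** *If $c_0$ is large enough, one can compute in polynomial time a ring system $\mathcal R'$ and a subgraph $F_0$ of $G$ that is a subdivision of $\mathcal R'$, as follows. The rings are partitioned into* cells, *and some wires with both ends in one cell are designated as its* inner wires. *Measure lengths in $F_0$, and let $\lambda_C$ be the total length of the rings in a cell $C$. Then:*

- *(i) The tours of $\mathcal R'$ correspond bijectively to those of $\mathcal R$, and a specified arc $a'$ is chosen exactly when $a^*$ is.*
- *(ii) A choice of one perfect matching in each ring of $C$ has total length $\lambda_C/2$, or else some of its arcs form a cycle with inner wires of $C$.*
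- *(iii) Every wire with an end in $C$ has length at least $8\lambda_C$. At least one such wire is not inner.*
- *(iv) Every arc has length at least two.*

*Proof.* Put $K=K_0+320K_0^2$, and let $\sigma$ be a large constant times $K^3$. A $(K,\sigma)$-square has side $O(K^4)=O(\log^8n)$. Scale the diagram of $\mathcal R$ by a factor $O(\log^8n)$, so that every box contains such a square with a margin of 20 grid lines. For large $c_0$ the scaled diagram fits into $\Gamma$. All sites, and hence their lengths, are now fixed.

We replace each ring $R$ by a cell drawn in its square. Let $R$ have $e\le12$ vertices.

**The Rings of the Cell.** Take a sign vector $f$ with $e+8$ changes. Apply Lemma 6 to $f$ and the $K_0$ *shortest* sites of the square, obtaining $x_0,\dots,x_q$ and $f^1,\dots,f^q$.

Regard $R$ as a box with $e$ rays. Pick a vertex of $R$ and link its two arcs along a curve that zigzags $q$ times across the ray at that vertex. Such a curve exists because $q$ is odd. We obtain a diagram of size $O(q)$. It contains $R$, now with $e+8$ vertices, and rings $D_1,\dots,D_q$ with ten vertices each. These rings form the cell $C$. The curves with both ends on them are its inner wires.

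Every state chooses exactly one of two adjacent arcs. So by Lemma 3 the link preserves the tours. This gives (i), where $a'$ is $a^*$ or, if $a^*$ has been subdivided, its first piece. Exactly two choices of matchings in $C$ respect all the new couplings, and they are complementary. Call one of them *positive*. Any other choice closes a cycle with two inner wires.

**Their Positions.** Assign $R$ to $x_0$ and $D_i$ to $x_i$, with their legs at the changes of $f$ and $f^i$, respectively. Rotating the assignment of a ring by one leg exchanges its two matchings. We can therefore put the arcs of the positive choice on the paths with sign $+1$, in every ring. By (1), the two complementary choices then have equal length. This gives (ii). Since $\sigma\ge2$, we also have (iv).

**The Wires.** Let $\theta$ be the largest length among the $K_0$ shortest sites. Then $\lambda_C\le K_0\theta$, and all other sites of the square have length at least $\theta$.

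The diagram of the cell has at most $20K_0$ curves. Interrupt each of them by $16K_0$ new boxes with two legs. Assign these boxes to distinct other sites, with their legs at ports 1 and 2. The diagram now has size $O(K)$, so Lemma 5 draws it in the square. In each new box, keep only that one of the two paths between its legs which is longer in $G$, breaking ties arbitrarily. Each interrupted curve becomes a single curve again, of length at least $16K_0\theta/2\ge8\lambda_C$.

Finally, erase the old box of $R$ and join the $e$ rays, in order, to its old legs within the margin. The wires containing rays are not inner, so (iii) holds. After treating all rings of $\mathcal R$, let $F_0$ be the lift of the whole drawing. ∎

### 4.4 The Long Paths

By Lemma 7(ii), all tours of $\mathcal R'$ have the same length in $F_0$. It remains to exclude long paths that do not come from tours.

Let $\Lambda=\max_C\lambda_C$. Take a wire that is not inner and has an end in a cell attaining this maximum. Delete a middle edge $e^*$ of this wire, and call the resulting graph $F_1$. The wire leaves two *pendant paths*, each of length at least $4\Lambda-1\ge3\Lambda$. These two paths and all other wires are called *threads*. A thread with an end in $C$ has length at least $3\lambda_C$. Put
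$$L=(\text{total length of the threads})+\tfrac12\sum_C\lambda_C .$$

**Lemma 8.** *The paths of length at least $L$ in $F_1$ are exactly the tours with $e^*$ removed. All of them have length $L$.*

*Proof.* Removing $e^*$ from a tour gives a path of length $L$. Conversely, let $Q$ be a path of length $|Q|\ge L$. Then $Q$ is not contained in a single thread.

Call a thread *missed* if $Q$ contains none of its edges, and let $\mu$ be the total length of the missed threads. Call an end of $Q$ *stray* unless it lies on a pendant path and is not a ring vertex. A pendant path that is not missed contains an end of $Q$ that is not stray. So if there are $j$ stray ends, at least $j$ pendant paths are missed, and
$$3j\Lambda\le\mu. \tag{2}$$

Call a cell *bad* if a missed thread ends in it, or if a stray end lies on one of its rings or on a thread ending in it.

Let $C$ be a cell that is not bad. Then $Q$ contains every wire ending in $C$ entirely, and it contains the first edge of any pendant path attached to $C$. No end of $Q$ lies on a ring of $C$. So at each ring vertex of $C$, the path $Q$ continues from the thread along exactly one arc, and it traverses that arc completely. Hence $Q$ chooses a perfect matching in each ring of $C$. It contains all inner wires of $C$ and has no cycle. By Lemma 7(ii), it has exactly $\lambda_C/2$ edges on the rings of $C$.

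On the rings of a bad cell $C$, the path has at most $\lambda_C$ edges. Therefore
$$|Q|-L\le\tfrac12\sum_{C\text{ bad}}\lambda_C-\mu .$$
A missed thread makes at most two cells bad, and these contribute at most a third of its length to the first term. A stray end also makes at most two cells bad, and these contribute at most $\Lambda$. Using (2),
$$0\le|Q|-L\le\mu/3+j\Lambda-\mu\le-\mu/3 .$$
Thus $\mu=0$ and $j=0$, so no cell is bad. Now $|Q|\ge L$ forces $Q$ to contain every edge of every thread. Adding $e^*$ to $Q$ gives a tour. ∎

*Proof of Theorem 2.* Let $P$ be the tour of $F_0$ corresponding to $\tau_0$, with $e^*$ removed. It is a path of length $L$ in $G$. Obtain $F$ from $F_1$ by deleting one edge of the arc $a'$.

By Lemma 8, $P\le F$ iff some tour of $\mathcal R'$ avoids $a'$. By Lemmas 7(i) and 4(iii), this holds iff $\varphi$ is satisfiable. In that case, every edge of $F$ outside the corresponding path belongs to an unchosen arc. By Lemma 7(iv) no such edge is a chord, so the path is induced. ∎

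## 5 The Border of Tractability

We first turn Theorem 2 into a lower bound for each individual member of a class.

**Theorem 3.** *Assume non-uniform ETH. There are constants $c_1,c_2>0$ with the following property. Consider any algorithm for FCSM over $\mathcal G$, in the labeled or the unlabeled setting. Let $G\in\mathcal G$ have $n$ vertices, with $n$ sufficiently large, and an $r\times r$ grid minor with $r\ge c_1\log^9n$. Then the algorithm takes at least*
$$2^{c_2r/\log^8n}$$
*steps on some instance with at most $n$ frequent patterns and at most three transactions, each a subgraph or a labeling of $G$.*

*Proof.* Let $m=\lfloor r/(c_0\log^8n)\rfloor$. For a formula $\varphi$ with at most $m$ clauses, compute $F$ and $P$ by Theorem 2.

In the unlabeled setting, take $DB=\{F,P\}$ and $t=2$.

In the labeled setting, take three copies of $G$, with all vertices labeled 0, and $t=3$. In the first copy the edges of $F$ get label 0 and all other edges label 1. The second copy is defined in the same way from $P$. In the third copy all edges get label 0.

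In both settings the frequent patterns are the paths occurring in both $F$ and $P$. There are at most $n$ of them, and $P$ is among them iff $\varphi$ is satisfiable.

Suppose the algorithm stops within $T$ steps on all these instances. Hard-wiring $G$ and its grid model gives a circuit of size at most $(n+T)^b$ for formulas with at most $m$ clauses. Here, for large $n$, the constant $b$ depends only on the machine model. Hence $n+T\ge2^{\delta m/b}$. If $c_1$ is large enough, the right-hand side is at least $2n$, so $T\ge2^{\delta m/b-1}$. ∎

If $\mathcal G$ excludes a minor, Fact 1 lets us take $r=\Omega(\mathrm{tw}(G))$. The exponents in Theorems 1 and 3 then differ by a polylogarithmic factor. In the unlabeled setting the same instances work for mining frequent paths, frequent subtrees and frequent connected induced subgraphs.

Combining the two bounds, we obtain our main result.

**Theorem 4.** *Assume non-uniform ETH. For FCSM over $\mathcal G$, in the labeled or the unlabeled setting, the following are equivalent:*

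- *(i) $\mathcal G$ has polylogarithmic treewidth,*
- *(ii) the problem is solvable in incremental quasi-polynomial time,*
- *(iii) the problem is solvable in output quasi-polynomial time.*

*If the problem is solvable in output polynomial time, then the $n$-vertex members of $\mathcal G$ have treewidth $O(\log^{90}n)$, and $O(\log^9n)$ if $\mathcal G$ excludes a minor.*

*Proof.* Theorem 1 shows that (i) implies (ii). Summing the delays shows that (ii) implies (iii).

Assume (iii). The instances of Theorem 3 have input and output size polynomial in $n$. They are therefore solved in time $2^{O(\log^an)}$ for some $a\ge1$, and we may take $a=1$ for an output polynomial algorithm. By Theorem 3, every grid minor of an $n$-vertex member of $\mathcal G$ has side $O(\log^{a+8}n)$. Fact 1 gives (i) and the two stated bounds. ∎

**Corollary 1.** *Assume non-uniform ETH. The length of a longest path can be computed in quasi-polynomial time on a downward closed class iff the class has polylogarithmic treewidth.*

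*Proof.* For sufficiency, apply Lemma 2 with $H$ a path, so that $\nu(H)=|V(H)|$. For necessity, the longest path length of $F$ decides whether $P\le F$, so the proofs of Theorems 3 and 4 apply. ∎

### 5.1 Output Polynomial Time

Call a class *definable* if it is defined by a sentence of monadic second-order logic with quantification over vertex sets and edge sets. Examples of downward closed definable classes are the 3-colourable graphs, all classes given by finitely many forbidden subgraphs, minors or topological minors, and finite intersections of these.

**Theorem 5.** *Assume NP ⊄ P/poly, and let $\mathcal G$ be downward closed and definable. Then FCSM over $\mathcal G$, in either setting, is solvable in output polynomial time iff $\mathcal G$ has bounded treewidth.*

*Proof.* Sufficiency is the main theorem of [11]. Suppose the treewidth is unbounded. By Fact 1 and downward closure, $\mathcal G$ contains a subdivision of the split $r\times r$ grid for every $r$.

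By Courcelle's recognizability theorem [4], the graphs with two terminals fall into finitely many types with the following property. Replacing a subgraph attached only at its terminals by another of the same type preserves the truth of the defining sentence. So there is a constant $p$ such that every path longer than $p$, with its ends as terminals, has the type of a path of length between 2 and $p$.

Shortening the subdivided edges one at a time, we obtain a member of $\mathcal G$ with $O(r^2)$ vertices and an $r\times r$ grid minor. For $r=m^2$ and large $m$, Theorem 2 applies to it. As in the proof of Theorem 3, an output polynomial algorithm would then give polynomial size circuits for 3SAT. ∎

For arbitrary classes, output polynomial time does not follow the growth rate of treewidth. Part (i) below uses long subdivisions, as do related examples for model checking (see [15,16]).

**Proposition 1.** *In the labeled setting:*

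- *(i) There is a downward closed class, with infinitely many members of treewidth $\Omega(\log n)$, over which FCSM is solvable in incremental polynomial time.*
- *(ii) Let $g$ be computable, nondecreasing and unbounded. Unless FPT = W[1], FCSM over the graphs with $\mathrm{tw}(G)\le g(|V(G)|)$ is not solvable in output polynomial time.*

*Proof.* (i) Take the graphs of maximum degree at most three in which every connected subgraph with $b\ge2$ vertices of degree three has at least $2^b$ vertices. This class is downward closed. It contains every cubic expander on $b$ vertices with each edge subdivided $2^b$ times, and these graphs have treewidth $\Omega(\log n)$.

To test $H\le G$ for a connected $H$ and an $n$-vertex member $G$, try all images of the root of a spanning tree of $H$. Then repeatedly map the children of a mapped vertex to unused neighbours of its image. There is a choice, among at most six options, only at the root and at images of degree three. So at most $n\cdot6^{2+\log n}$ maps need to be checked. The same test compares candidates with printed patterns, so levelwise search runs in incremental polynomial time.

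(ii) Packing items of sizes $a_1,\dots,a_p$, given in unary, into $k$ bins of capacity $B$ is W[1]-hard with parameter $k$ [13]. By adding unit items we may assume $\sum a_i=kB$.

Take layers $V_0,\dots,V_p$ of $k$ vertices each. Join each vertex of $V_{i-1}$ to each vertex of $V_i$ by a new path. This path has length $1+a_i$ if it ends in the first vertex of $V_i$, and length 1 otherwise. Label the $j$-th vertices of $V_0$ and $V_p$ by $2j-1$ and $2j$. For $j<k$, join the vertices labeled $2j$ and $2j+1$ by an edge. All other labels are 0. The resulting graph $G$ has treewidth at most $3k$.

Let $P$ be a path from label 1 to label $2k$ that visits the labels $1,\dots,2k$ in order. It has $p+B$ edges between $2j-1$ and $2j$, one edge between $2j$ and $2j+1$, and all other labels 0. A copy of $P$ in $G$ contains $k$ disjoint paths from $V_0$ to $V_p$, so each of them meets each layer exactly once. Giving item $i$ to the path through the first vertex of $V_i$ yields a packing. Conversely, a packing yields a copy of $P$ once the bins are numbered so that item $p$ is in the first.

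Pad $G$ and $P$ with isolated vertices until they belong to the class. The number needed is bounded by a computable function of $k$. With these two transactions and $t=2$, all frequent patterns are subpaths of $P$, so there are polynomially many. An output polynomial algorithm would thus solve the packing problem in fixed-parameter time. ∎

## 6 Concluding Remarks

Under non-uniform ETH, Theorem 4 shows that levelwise search over tree-decompositions already covers every class on which FCSM is output quasi-polynomial, in both of our settings. On all other classes the obstacle is a single path pattern. The classification does not cover classes that also restrict the labels. For example, if the vertex labels within each transaction are pairwise distinct, pattern matching is easy at any treewidth.

We have not optimised the powers of $\log n$. The larger loss is the passage from treewidth to grid minors, which is linear for classes excluding a minor but not in general. This leaves the following problem. Does the lower bound of Theorem 3 hold for *every* class with the treewidth in place of $r$, up to polylogarithmic factors?
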